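# Exact Solutions to Linear Markov Games in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm that exactly solves a discounted turn-based stochastic game whose transition matrix is given as a product of rank $k$. With $n$ actions in all, it takes $2^{O(k^2\log^2k)}\,n$ arithmetic operations in expectation, whatever the discount, rewards and probabilities. For fixed $k$, the best earlier bound we know that is independent of these numbers is $n^{O(k)}$. The same algorithm solves every well-posed piecewise-linear equation of the same shape in $n(\log n)^{k^{O(1)}}$ operations, with no contraction or monotonicity assumption. This class includes linear complementarity problems whose matrix is a P-matrix of the form identity plus rank $k$, well-posed low-rank ReLU equilibrium layers, and projected Bellman equations whose policy evaluation matrices have positive determinant.

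## 1 Linear Markov games

A turn-based stochastic game has finitely many states, each owned by a maximizer or a minimizer, and $n$ actions in all. Action $a$ belongs to one state, pays $r_a$, and draws the next state from a distribution $P_a$. For a discount $\gamma\in[0,1)$, the value of the game is the unique vector $v$ with

$$v_s=\operatorname*{opt}_{a\in\mathcal A_s}\,(r_a+\gamma P_av).\tag{1}$$

Here $\mathcal A_s\neq\emptyset$ is the set of actions at $s$, and opt is max or min according to the owner. Actions that attain the optimum form optimal strategies [1].

The game is *linear of rank $k$* if the matrix with rows $P_a$ is given as $P=\Phi\Psi$, where $\Phi$ has $k$ columns. The factors may have entries of either sign. This is the standard model for reinforcement learning with linear features [2, 3].

It is a long-standing question whether (1) can be solved exactly in polynomially many operations regardless of the numbers involved. The bound for strategy iteration grows with $1/(1-\gamma)$ [4], and recent strongly polynomial bounds fix the discount [5] or restrict the graph [6]. The game is a linear complementarity problem (LCP) [7], but it need not be monotone, and interior-point bounds also degrade as $\gamma\to1$ [8]. Recent preprints give quasipolynomial bit complexity [9], and announce polynomial-time approximation [10] and strongly polynomial linear programming [11], which covers the one-player case. We use none of these.

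Some parameters are known to help. A fixed number of states allows time linear in $n$ [12]. There are also algorithms for games with few random positions [13, 14]. That parameter is incomparable with rank: a game of rank 2 can have $n$ different random transitions, and a deterministic game can have full rank.

Low rank gives one easy bound. The optimal actions are determined by a vector in $\mathbb R^k$, so we can try all $n^{O(k)}$ cells of a hyperplane arrangement. To our knowledge it was open whether $k$ can be taken out of the exponent without bringing back a dependence on the numbers. We show that it can, and that the exponent drops to 1 (Theorem 7.1). This is optimal, since every reward must be read. It is the counterpart for games of Megiddo's theorem on linear programming in fixed dimension [15]. Our dependence on $k$ is exponential, so we do not answer the question for unrestricted rank.

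Throughout, an operation is $+,-,\times,\div$, a comparison, or a uniform draw from a list; we do not count bits. We take $k\ge2$ and $n\ge4$. The norm $\|\cdot\|$ is the max norm or the operator norm it induces.

## 2 The reduced equation

Gordon [16] studied monotone LCPs whose matrix differs from the identity by a matrix of rank $k$. He observed that the complementary vectors $x,y$ need not lie in any fixed small subspace, that $x-y+q$ nevertheless does, and that complementarity recovers $x$ and $y$ from it.

We start from the same observation. In a game, the values and the advantages of the actions are not confined to a small subspace. But if we add the value of a state to the advantage of an action and subtract the reward, we get $\gamma Pv=\Phi w$, with $w=\gamma\Psi v$. Taking an optimum at each state recovers everything from $w$.

It will be useful to treat a wider class of equations. A *system* is a map $G:\mathbb R^k\to\mathbb R^k$ of the form

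$$G(w)=Aw+b+\sum_s\psi_s\,v_s(w),\qquad v_s(w)=\operatorname*{opt}_{a\in\mathcal A_s}\,(r_a+\phi_a^\top w).\tag{2}$$

Let $K_s$ be the convex hull of the features $\phi_a$ at state $s$. The *Jacobian set* of $G$ is the compact convex set

$$Z=\Big\{A+\sum_s\psi_s\bar\phi_s^\top:\ \bar\phi_s\in K_s\Big\}.$$

For any $u,w$, the number $v_s(u)-v_s(w)$ lies between the least and greatest of the $\phi_a^\top(u-w)$. So there are $\bar\phi_s\in K_s$, and a corresponding $J\in Z$, with

$$v_s(u)-v_s(w)=\bar\phi_s^\top(u-w),\qquad G(u)-G(w)=J(u-w).\tag{3}$$

We call $G$ *regular* if $\det J>0$ for all $J\in Z$. The next lemma is a version of the classical characterization of P-matrices [17]. Like most of our lemmas, it is proved in the appendix.

**Lemma 2.1.** *To check regularity it suffices to take each $\bar\phi_s$ to be the feature of a single action. If $G$ is regular, then $G(w)=c$ has exactly one solution for each $c$. Conversely, if it has at most one solution for every $c$ and every choice of the $r_a$, then $G$ is regular, possibly after negating one coordinate.*

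Here are four examples.

- A linear game gives $G(w)=w-\gamma\Psi v(w)$, where $\phi_a^\top$ is row $a$ of $\Phi$. If $G(w)=0$, then $v(w)$ satisfies (1). For a choice of actions $\pi$, we have $\det(I-\gamma\Psi\Phi_\pi)=\det(I-\gamma P_\pi)>0$, so $G$ is regular.
- The LCP $y=Mx+q$, $x,y\ge0$, $x^\top y=0$ with $M=I+\Phi V$ gives $G(w)=w+V(\Phi w-q)_+$, with $x=(\Phi w-q)_+$. The determinants are the principal minors of $M$, so $G$ is regular exactly when $M$ is a P-matrix.
- A ReLU equilibrium layer $x=(Wx+b)_+$ is the LCP with $M=I-W$ and $q=-b$. For $W$ of rank $k$, its equilibria have been computed by enumerating cells [18].
- The fixed-point equation of least-squares policy iteration [19] on a batch of transitions is $\sum_i\phi_i\big(\phi_i^\top w-r_i-\gamma\max_a\phi(s_i',a)^\top w\big)=0$. This is a system with one state per sample.

## 3 Chains

Megiddo's method needs to know on which side of a given hyperplane the solution lies. Convexity supplies this information in linear programming, but a game has no such convexity. We will make do with comparisons of a few specially chosen scalars.

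A *chain* of length $L$ is a sequence of regular systems $G_0,\dots,G_L$ that share the same functions $v_s$ and satisfy

$$G_j(w)=G_{j-1}(w)-f_j\,\eta_j(w).\tag{4}$$

Here $f_j\in\mathbb R^k$, and the scalar $\eta_j(w)$ is an affine function of $w$ plus a linear combination of the $v_s(w)$. The chain has *condition* $\kappa$, an integer at least 2, if $\|J\|\le\kappa$ and $\|J^{-1}\|\le\kappa$ throughout the Jacobian set of $G_L$.

Solving $G_j$ lets us test a guess about the solution of $G_{j-1}$:

**Lemma 3.1.** *Suppose $G_{j-1}(w^*)=c$, and let $\tau^*=\eta_j(w^*)$. Given $\tau$, let $u$ solve $G_j(u)=c-\tau f_j$. Then $\eta_j(u)-\tau$ has the same sign as $\tau^*-\tau$. If this sign is zero, then $u=w^*$.*

*Proof.* Choose the $\bar\phi_s$ of (3) for the pair $u,w^*$. They give a Jacobian $J$ of $G_j$ and a vector $g$ with $\eta_j(u)-\tau^*=g^\top(u-w^*)$. The corresponding Jacobian of $G_{j-1}$ is $J+f_jg^\top$.

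Since $G_j(w^*)=c-\tau^*f_j$, we have $u-w^*=(\tau^*-\tau)J^{-1}f_j$. Therefore

$$\eta_j(u)-\tau=(\tau^*-\tau)(1+g^\top J^{-1}f_j)=(\tau^*-\tau)\,\frac{\det(J+f_jg^\top)}{\det J}.$$

Both determinants are positive. ∎

Nested searches of this kind are known for contractions and P-matrix LCPs, with one level per coordinate [20]. For us that would mean one level per state, and bisection at each level would depend on the precision of the data. So we need short chains, and we need a replacement for bisection.

## 4 Discarding actions

A *restriction* $C$ keeps a nonempty set of actions $C_s$ at each state. We write $v^C$, $G_j^C$ and $\eta_j^C$ for the resulting functions. Restricting can only shrink Jacobian sets, so it preserves a chain and its condition.

The *size* of $C$ is $\sum_s(|C_s|-1)$. We merge states that have one action left into the affine parts of $G_0$ and the $\eta_j$. A restriction of size $m$ is then stored with at most $2m$ actions. Evaluating it, or restricting it further, costs $k^{O(1)}(L+1)(m+1)$ operations.

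**Lemma 4.1.** *There is a number $N=2^{O(k\log^2k)}$ with the following property. Put $R=4\ln N+5$. Given $C$ of size $m\ge1$, we can list at most $N$ restrictions of $C$, each of size at most $m/(2R)$, such that every $w$ satisfies $v^B(w)=v^C(w)$ for some listed $B$. The expected cost is $2^{O(k\log^2k)}(L+1)m$.*

The construction combines Megiddo's pairing of constraints [15] with Clarkson's random cuttings [21].

We call the listed restrictions *candidates*. Applying the lemma at the solution for $C$ shows that some candidate has the same solution. Solving every candidate recursively would put $k$ back in the exponent. We can afford to solve about $R$ of them.

## 5 The algorithm

The algorithm (Fig. 1) solves one random candidate and uses the answer to eliminate many others. Elimination needs only the next system in the chain or, at the end of the chain, only function evaluations. Trading recursive solves for cheaper decisions in this way is Chan's randomized optimization technique [22]. In his setting the answer is the best of the candidates. Here we instead compare each candidate, and the unknown solution, with the random one.

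> **Figure 1: Solve$(j,C,c)$.**
>
> In: a level $j\in\{0,\dots,L\}$, a restriction $C$, a vector $c$.
> Out: the $w$ with $G_j^C(w)=c$.
>
> 1. If $C$ has size 0, solve the linear equation and return.
> 2. Build the list $\mathcal B$ of candidates by Lemma 4.1.
> 3. Draw $B_0$ uniformly from $\mathcal B$, and set $w_0\leftarrow$ Solve$(j,B_0,c)$.
> 4. If $j<L$:
>    - Set $\tau\leftarrow\eta_{j+1}^{B_0}(w_0)$.
>    - For each $B\in\mathcal B\cup\{C\}$, set $u_B\leftarrow$ Solve$(j+1,B,c-\tau f_{j+1})$ and $t_B\leftarrow\operatorname{sign}(\eta_{j+1}^B(u_B)-\tau)$.
>    - If $t_C=0$, return $u_C$. Otherwise remove each $B$ with $t_B\ne t_C$.
> 5. If $j=L$:
>    - Set $\delta\leftarrow\|G_L^C(w_0)-c\|/(3\kappa^5)$. If $\delta=0$, return $w_0$.
>    - Let $u$ minimize $\|G_L^C(u)-c\|$ over the points $w_0+\delta z$ with $z\in\mathbb Z^k$ and $\|z\|\le3\kappa^6$.
>    - Remove each $B$ with $\|G_L^B(u)-c\|>\kappa^3\delta$.
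> 6. Go to step 3.

We first analyze the algorithm for an arbitrary chain. Sections 7 and 8 then construct the chains.

## 6 Proof of correctness

**Theorem 6.1.** *Given a chain of length $L$ and condition $\kappa$ with $n$ actions, the algorithm of Fig. 1 returns the exact solution of $G_0(w)=c$. Its expected number of operations is at most*

$$2^{O((L+1)k\log^2k)}\,\kappa^{O(k)}\,n.$$

*Proof.* We use induction on $L-j$ and on the size $m$ of $C$. Let $w^*$ solve $G_j^C(w)=c$, and let $w_B$ solve $G_j^B(w)=c$. By Lemmas 4.1 and 2.1, some candidate has $w_B=w^*$.

Consider a round of steps 3–5 that begins with $\ell$ candidates. We show that it either returns $w^*$ or keeps every candidate with $w_B=w^*$. We also show that it removes at least $\ell/4$ candidates in expectation, where returning counts as removing all of them.

Suppose first that $j<L$. Write $\tau_B=\eta^B_{j+1}(w_B)$ and $\tau^*=\eta^C_{j+1}(w^*)$. In this case it is enough to track one candidate $B^*$ with $v^{B^*}(w^*)=v^C(w^*)$, and we read the claim above as referring to it. It satisfies $\tau_{B^*}=\tau^*$. By Lemma 3.1,

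$$t_B=\operatorname{sign}(\tau_B-\tau),\qquad t_C=\operatorname{sign}(\tau^*-\tau).$$

So a returned vector is correct, and otherwise $B^*$ is kept.

Let $\ell_+,\ell_-,\ell_0$ count the candidates with $\tau_B$ above, below and equal to $\tau^*$. If $\tau>\tau^*$, the round removes every candidate with $\tau_B\ge\tau$. Summed over the $\ell_+$ such draws, this makes at least $\ell_+^2/2$ removals. The other side is symmetric, and $\tau=\tau^*$ ends the call. The expected number removed is thus at least

$$\frac{\ell_+^2+\ell_-^2}{2\ell}+\ell_0\ \ge\ \frac{(\ell-\ell_0)^2}{4\ell}+\ell_0\ \ge\ \frac\ell4.$$

Now suppose $j=L$. If $\delta=0$, the returned vector is correct. Otherwise, (3) and the condition bound give

$$3\kappa^4\delta\le\|w_0-w^*\|\le3\kappa^6\delta.$$

Some grid point is therefore within $\delta$ of $w^*$, and its residual is at most $\kappa\delta$. Hence $\|u-w^*\|\le\kappa^2\delta$. A candidate with $w_B=w^*$ has residual at most $\kappa^3\delta$ at $u$, so it is kept. Every kept candidate satisfies

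$$\|w_B-w^*\|\le\kappa^4\delta+\kappa^2\delta<\|w_0-w^*\|.$$

In expectation, at most half of the candidates are strictly closer to $w^*$ than a uniformly drawn one.

In both cases, the probability of needing more than $t$ rounds is at most $N(3/4)^t$. The expected number of rounds is at most $\sum_{t\ge0}\min\{1,N(3/4)^t\}\le R$.

It remains to add up the cost. Outside recursive calls of positive size, the expected work is at most $Wm$, where $W=2^{O(k\log^2k)}\kappa^{O(k)}(L+1)$. Define

$$T_{L+1}=0,\qquad T_j=2W+2R(N+1)T_{j+1}.$$

The inductive cost bounds hold conditionally on everything that precedes a call. So the expected cost at level $j$ is at most

$$Wm+R\,T_j\frac m{2R}+R(N+1)T_{j+1}m=T_jm.$$

Finally, $T_0\le2W(L+1)\big(2R(N+1)\big)^L$, which has the stated form. ∎

## 7 Algorithm for linear Markov games

A *spanner* of a compact set $X\subset\mathbb R^d$ is a basis of its span, drawn from $X$, in which every member of $X$ has coefficients in $[-2,2]$. Awerbuch and Kleinberg [23] compute one using $d^{O(1)}$ operations and $d^{O(1)}$ linear optimizations over $X$. (If $X$ does not span $\mathbb R^d$, the same oracle first finds its span.)

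Express the features in a spanner of $\{\phi_a\}$, padding with zeros if necessary. Then $\|\phi_a\|\le2$, and each nonzero row of $\Psi$ is a row of $P$.

The key fact is that the rows of $P$ fall into at most $k$ groups, each of which shares a piece of probability mass. The size of the piece depends only on $k$.

**Lemma 7.1.** *In $k^{O(k)}n$ operations we can find nonnegative row vectors $\nu_1,\dots,\nu_L$, with $L\le k$, and an index $j(a)$ for each action, such that $P_a\ge\nu_{j(a)}$ entrywise. Each $\nu_j$ has total mass between $\beta=(16k^3)^{-k}/(32k^2)$ and 1.*

*Proof.* Write column $s$ of $\Psi$ as $\mu_s\hat\psi_s$, with $\mu_s>0$ and $\|\hat\psi_s\|_1=1$, ignoring zero columns. Then $\sum_s\mu_s\le k$, and for each action

$$0\le\phi_a^\top\hat\psi_s\le2,\qquad\sum_s\mu_s\,\phi_a^\top\hat\psi_s=1.$$

Divide $[0,1]^k$ into cubes of side $\epsilon=1/(16k^3)$. Call a cube heavy if the states whose $\hat\psi_s$ falls in it have total weight $\sum\mu_s\ge\epsilon^k/4$. The other cubes have total weight at most $1/4$, so they contribute at most $1/2$ to the displayed sum. For every $a$, some state in a heavy cube therefore has $\phi_a^\top\hat\psi_s\ge1/(2k)$.

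Take a spanner $\hat\psi_{s_1},\dots,\hat\psi_{s_L}$ of the vectors in heavy cubes. For every $a$ there is then an index $j=j(a)$ with $\phi_a^\top\hat\psi_{s_j}\ge1/(4k^2)$. Within one cube, $\phi_a^\top\hat\psi_s$ varies by at most $2k\epsilon=1/(8k^2)$. So $P_{as}\ge\mu_s/(8k^2)$ for every $s$ in the cube of $s_j$.

Let $\nu_j$ equal $\mu_s/(8k^2)$ on those states, and zero elsewhere. ∎

Splitting off a common piece of a transition kernel is a familiar step in the theory of Markov chains [24]. We remove our $L$ pieces one at a time.

Append to $\phi_a$ the indicator vector of $j(a)$, obtaining a feature matrix $\Phi'$ with at most $2k$ columns. Append to $\Psi$ the $L$ rows $-\nu_1,\dots,-\nu_j,0,\dots,0$, obtaining $\Psi_j$. With $v$ defined from the new features, put

$$G_j(w)=w-\gamma\Psi_jv(w).$$

Consecutive systems differ in one coordinate, so (4) holds. At the root of $G_0$ the new coordinates vanish, and the others solve the original game.

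Row $a$ of $\Phi'\Psi_j$ is $P_a-\nu_{j(a)}$ if $j(a)\le j$, and is $P_a$ otherwise. Let $\bar\Phi$ have one row $\bar\phi_s^\top$ per state, with $\bar\phi_s\in K_s$. Then $\bar\Phi\Psi_j$ is substochastic, so

$$\det(I-\gamma\Psi_j\bar\Phi)=\det(I-\gamma\bar\Phi\Psi_j)>0.$$

Thus every $G_j$ is regular. For $j=L$, all row sums are at most $1-\beta$. We also have $\|\Psi_L\|\le1$, $\|\bar\Phi\|\le2k+1$, and

$$(I-\gamma\Psi_L\bar\Phi)^{-1}=I+\gamma\Psi_L(I-\gamma\bar\Phi\Psi_L)^{-1}\bar\Phi.$$

So the chain has condition $\kappa=1+(2k+1)/\beta=k^{O(k)}$, whatever $\gamma$ is. Theorem 6.1 now gives our first main result.

**Theorem 7.1.** *The value and a pair of optimal strategies of a linear turn-based stochastic game of rank $k$ with $n$ actions can be computed exactly in $2^{O(k^2\log^2k)}\,n$ expected operations, for every discount $\gamma\in[0,1)$.*

## 8 Algorithm for regular systems

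In a general system we cannot rely on nonnegativity to preserve regularity. Instead we *delete* states, setting their vectors $\psi_s$ to zero, so that the Jacobian set shrinks toward its center. Deleting one state is one step of a chain, but it may gain very little. We will delete ever larger groups of similar states, using the margin gained earlier to absorb the errors.

We begin with a normal form. For a set $K\subset\mathbb R^k$, write $\psi K^\top=\{\psi\phi^\top:\phi\in K\}$. Sums of sets are Minkowski sums. Put $D_s=K_s-K_s$ and $p_s(y)=\max_{d\in D_s}d^\top y$.

**Lemma 8.1.** *There is an integer $\Lambda=k^{O(1)}$, with $\Lambda\ge2k^2$, for which the following holds. In $k^{O(1)}n$ operations, invertible linear changes of variables and equations bring any regular system to a regular system*

$$G(w)=w+b+\sum_s\mu_s\psi_sv_s(w),\qquad\mu_s>0,\quad\|\psi_s\|=1.$$

*With $\mathcal E=\sum_s\mu_s\psi_sD_s^\top$ and $Z_\rho=I+(1-\rho)(Z-I)$, it satisfies:*

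*(a) $D_s/\Lambda\subseteq K_s\subseteq D_s$, and we know $d_{s0},\dots,d_{sk}\in D_s$ with $p_s(y)\le\Lambda\max_i|d_{si}^\top y|$ for all $y$;*

*(b) $\psi_sD_s^\top\subseteq\mathcal E$ and $\sum_s\mu_s\le\Lambda$;*

*(c) $\|E\|\le\Lambda$ for all $E\in\mathcal E$;*

*(d) for $0<\rho\le1$ and $J\in Z_\rho$, we have $\|Jy\|\ge\sigma(\rho)\|y\|$ for all $y$, where $\sigma(\rho)=(\rho/\Lambda)^k$.*

From now on, $Z$ and $\mathcal E$ refer to this normal form, and $\mu_s$ is the *weight* of $s$. A set of deletions leaves *room* $\rho$ if the remaining Jacobian set lies in $Z_\rho$. Since $0\in K_s$, further deletions preserve both regularity and room.

Call a set of states *narrow* if any two of its members $s,s'$ satisfy

$$\psi_sd_{si}^\top-\psi_{s'}d_{s'i}^\top\in\mathcal E/(4\Lambda^3)\quad\text{for all }i.$$

The next lemma says which groups to delete, and the one after it says how.

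**Lemma 8.2.** *Suppose the states are partitioned into at most $1/(2\omega)$ narrow cells. In $k^{O(1)}n$ operations we can find at most $k^2$ groups whose deletion leaves room $\omega/(4\Lambda^4)$. Each group lies in one cell, and either is a single state or has weight at most $2\omega$.*

**Lemma 8.3.** *Let $1/(8\Lambda^4n)\le\rho\le\epsilon\le1/2$. In $k^{O(k)}n\log n$ operations we can partition the states into at most*

$$k^{O(k^3)}\big(\epsilon^{-1}\log(1/\rho)\big)^k$$

*narrow cells with the following property. If earlier deletions leave room $\rho$, then any group that lies in one cell and has weight at most $\rho/(\Lambda^4\epsilon)$ can be deleted by at most $k+1$ steps of the form (4), passing only through regular systems. These steps can be found in $k^{O(1)}n$ operations.*

To start the chain, apply Lemma 8.2 with singleton cells and $\omega=1/(2n)$. At most $k^2$ steps then leave room $1/(8\Lambda^4n)$.

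Suppose next that we have room $\rho<\rho_0$. Here $\rho_0=k^{-c_1k^3}$, for a large absolute integer $c_1$. Let $\epsilon$ be the power of two in $[\rho^{1/(2k)},2\rho^{1/(2k)})$, and put

$$\omega=\frac{\rho}{2\Lambda^4\epsilon}\le\rho^{3/4}.$$

Lemma 8.3 gives at most $k^{O(k^3)}\rho^{-1/2}\log^k(1/\rho)$ cells. For large $c_1$ this is at most $1/(2\omega)$, so Lemma 8.2 applies. We delete its groups in turn, skipping states that are already deleted. This takes at most $k^2(k+1)$ steps. For large $c_1$, it leaves room

$$\frac{\rho}{8\Lambda^8\epsilon}\ \ge\ \frac{\rho^{1-1/(2k)}}{16\Lambda^8}\ \ge\ \rho^{1-1/(4k)}.$$

Each such stage multiplies $\log(1/\rho)$ by at most $1-1/(4k)$. So after $O(k\log\log n)$ stages we have room $\rho_0$. The chain has length $O(k^4\log\log n)$, and by (c) and (d) it has condition $k^{O(k^4)}$. Theorem 6.1 gives our second main result.

**Theorem 8.1.** *For every regular system with $n$ actions in dimension $k$, the equation $G(w)=c$ can be solved exactly in $n(\log n)^{O(k^5\log^2k)}$ expected operations. In particular, this bound holds for LCPs with a P-matrix given as $I+\Phi V$, where $\Phi$ has $k$ columns.*

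This bound is at most $2^{k^{O(1)}}n^{1+o(1)}$, so the exponent of $n$ is again independent of $k$.

Regularity cannot simply be dropped. For a finite set $X\subset\mathbb R$, the equation $\sum_i\operatorname{dist}(w_i,X)+|\sum_iw_i|=0$, padded with trivial equations, is a system with $O(k|X|)$ actions. Deciding whether it is solvable is the $k$-SUM problem, which has no $n^{o(k)}$-time algorithm under the exponential time hypothesis [25].

## References

[1] L. S. Shapley. Stochastic games. *PNAS* 39, 1953.

[2] C. Jin, Z. Yang, Z. Wang, M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

[3] Z. Jia, L. F. Yang, M. Wang. Feature-based Q-learning for two-player stochastic games. Preprint, 2019.

[4] T. D. Hansen, P. B. Miltersen, U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *J. ACM* 60, 2013.

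[5] H. Zhong, Y. Ye. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131.

[6] S. Mei, C. Sun, Y. Ye. The simple strategy-iteration method is strongly polynomial for the turn-based deterministic forward game. arXiv:2606.29568.

[7] B. Gärtner, L. Rüst. Simple stochastic games and P-matrix generalized linear complementarity problems. *FCT*, 2005.

[8] T. D. Hansen, R. Ibsen-Jensen. The complexity of interior point methods for solving discounted turn-based stochastic games. *CiE*, 2013.

[9] OpenAI. Turn-based stochastic mean-payoff games in deterministic quasipolynomial time. Preprint, October 2026.

[10] Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612.

[11] Strongly polynomial linear programming. Preprint, November 2026, as cited in [10].

[12] B. Gärtner, W. D. Morris, L. Rüst. Unique sink orientations of grids. *Algorithmica* 51, 2008.

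[13] H. Gimbert, F. Horn. Solving simple stochastic games with few random vertices. *Log. Methods Comput. Sci.* 5, 2009.

[14] T. Lu, H. Xiao, Q. Fang. A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463.

[15] N. Megiddo. Linear programming in linear time when the dimension is fixed. *J. ACM* 31, 1984.

[16] G. J. Gordon. Fast solutions to projective monotone linear complementarity problems. arXiv, December 2012.

[17] R. W. Cottle, J.-S. Pang, R. E. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.

[18] M. Pals, A. E. Sağtekin, F. Pei, M. Gloeckler, J. H. Macke. Inferring stochastic low-rank recurrent neural networks from neural data. *NeurIPS*, 2024.

[19] M. G. Lagoudakis, R. Parr. Least-squares policy iteration. *JMLR* 4, 2003.

[20] J. Fearnley, S. Gordon, R. Mehta, R. Savani. Unique end of potential line. *J. Comput. Syst. Sci.* 114, 2020.

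[21] K. L. Clarkson. New applications of random sampling in computational geometry. *Discrete Comput. Geom.* 2, 1987.

[22] T. M. Chan. Geometric applications of a randomized optimization technique. *Discrete Comput. Geom.* 22, 1999.

[23] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74, 2008.

[24] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43, 1978.

[25] M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.

[26] D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.

[27] S. M. Rump. Theorems of Perron–Frobenius type for matrices without sign restrictions. *Linear Algebra Appl.* 266, 1997.

[28] A. Berman, R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

## A Proofs of Lemmas

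**Proof of Lemma 2.1.** Each $\bar\phi_s$ enters $J$ through a rank-one term, so $\det J$ is affine in each $\bar\phi_s$ separately. This gives the first claim.

If $G$ is regular, then (3) and compactness of $Z$ give $\|G(u)-G(w)\|\ge\alpha\|u-w\|$ for some $\alpha>0$. So $G$ is injective and its image is closed. The image is open by invariance of domain, hence is all of $\mathbb R^k$.

For the converse, if $Z$ contains no singular matrix, then the determinant has constant sign on $Z$. Otherwise, take features $\bar\phi_s$ and $y\ne0$ with $Jy=0$. Set $r_a=\min\{0,(\bar\phi_s-\phi_a)^\top y\}$ at maximizing states, and use max in place of min at minimizing states. Then $v_s(0)=0$ and $v_s(y)=\bar\phi_s^\top y$, so $G(y)=G(0)$. ∎

**Proof of Lemma 4.1.** We first produce $k^{O(k)}$ restrictions of size at most $3m/4$.

Form as many disjoint pairs of actions as possible within each state. There are at least $m/2$ pairs. The difference between the two affine functions in a pair is a linear form in $(w,1)\in\mathbb R^d$, where $d=k+1$.

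For points $p,p'\in\mathbb R^d$, consider the set of forms that are positive at $p$ and negative at $p'$. These sets have VC dimension $O(d)$. By the ε-net theorem [26], with probability at least $1/2$, a sample of $d^{O(1)}$ forms meets every such set that contains more than a $1/(2d^2)$ fraction of the forms.

Take the arrangement of the sampled hyperplanes and the coordinate hyperplanes, say $M$ in all. Its faces are pointed cones. For each nonzero face $F$, let $p_F$ be the sum of generators of its extreme rays. Each flag of faces $F_1\subset\dots\subset F_d$ gives a cone generated by $p_{F_1},\dots,p_{F_d}$. These cones form a barycentric subdivision of $\mathbb R^d$. There are at most $(2M)^d$ flags: the spans of the faces can be chosen in at most $M^{d-1}$ ways, and then each successive face in two ways. They can be enumerated in $M^{O(d)}$ operations.

No sampled form takes both strict signs on one of these cones. So, if the sample is successful, at most half of all the forms take both strict signs on any one cone. We check this property, and sample again if it fails.

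For each cone, and each pair whose form keeps a weak sign on it, discard an action of the pair that is no better for its owner on that cone. This removes at least $m/4$ actions. It preserves $v^C(w)$ whenever $(w,1)$ lies in the cone.

Now repeat the construction on each restriction, to depth $t$. We get at most $N=k^{O(kt)}$ restrictions, of size at most $(3/4)^tm$. Since $R=O(kt\log k)$, some $t=O(\log k)$ has $(4/3)^t\ge2R$. The expected cost is $k^{O(kt)}(L+1)m$. ∎

The normal form rests on the following lemma. It resembles Rump's bounds for the sign-real spectral radius [27], but depends on the rank in place of the number of terms.

**Lemma A.1.** *Let $\mathcal F=\sum_s\chi_sD_s^\top$, where $\chi_s\in\mathbb R^k$ and each $D_s$ is compact, convex and symmetric. Suppose $I+E$ is nonsingular for all $E\in\mathcal F$. Then for any $X_1,\dots,X_t\in\mathcal F$, the map $Q\mapsto\sum_jX_jQX_j^\top$ on symmetric matrices has spectral radius less than $16k^4t$. In particular, each $X\in\mathcal F$ has spectral radius less than $4k^2$.*

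*Proof.* Let $\lambda^2$ be the spectral radius, with $\lambda\geq 0$. A linear map that preserves a proper cone has an eigenvector in that cone for its spectral radius [28, Ch. 1]. So there is a positive semidefinite eigenvector $Q\ne0$.

Let $\mathcal Y$ be the image of the Euclidean unit ball under $Q^{1/2}$. Put $\alpha_s=\max_{y\in\mathcal Y}p_s(y)$ and $g(\xi)=\sum_s\alpha_s|\chi_s^\top\xi|$. For each $j$,

$$\|Q^{1/2}X_j^\top\xi\|_2=\max_{y\in\mathcal Y}\xi^\top X_jy\le g(\xi).$$

The eigenvector equation therefore gives $\lambda\|Q^{1/2}\xi\|_2\le\sqrt t\,g(\xi)$.

Take an Auerbach basis $\xi_i$ for the seminorm $g$, modulo its kernel. Thus $g(\xi_i)=1$, and every $\xi$ has coefficients at most $g(\xi)$ in absolute value. Put $\theta_s=\alpha_s\sum_i|\chi_s^\top\xi_i|$. Then $\sum_s\theta_s\le k$ and $\alpha_s|\chi_s^\top\xi|\le\theta_sg(\xi)$.

Draw $z$ uniformly from the Euclidean unit ball, and put $y=Q^{1/2}z$. For each $s$ there is a Euclidean unit vector $e$ with $p_s(y)\ge\alpha_s|e^\top z|$. The density of $e^\top z$ is at most $k/2$. So $p_s(y)<\alpha_s/(2k^2)$ has probability at most $1/(2k)$. We can therefore fix $y\ne0$ for which the states with this property have $\sum\theta_s\le1/2$. For every $\xi$,

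$$\max_{E\in\mathcal F}\xi^\top Ey=\sum_sp_s(y)|\chi_s^\top\xi|\ \ge\ \frac{g(\xi)}{4k^2}\ \ge\ \frac{\lambda}{4k^2\sqrt t}\,|\xi^\top y|.$$

If $\lambda\ge4k^2\sqrt t$, the compact convex set $\mathcal Fy$ would contain $-y$. Then some $I+E$ would be singular. ∎

**Proof of Lemma 8.1.** For (a), take a spanner of the vectors $(1,\phi_a)$ at each state. Subtract the mean of its features from all features at that state, moving the corresponding linear term into $A$. The new $A$ belongs to $Z$, so we can multiply the system by $A^{-1}$ and keep it regular.

Let the $d_{si}$ be the centered features of the spanner; they sum to zero. Each member of $D_s$ is a combination of them whose coefficients lie in $[-4,4]$ and sum to zero. Hence $c_0D_s\subseteq K_s\subseteq D_s$ with $c_0=1/(4k+4)$, and $p_s(y)\le c_0^{-1}\max_i|d_{si}^\top y|$. If there are fewer than $k+1$ vectors $d_{si}$, pad the list with zeros.

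For (c), write $\mathcal E=\sum_s\psi_sD_s^\top$ for now. If $\mathcal E=\{0\}$, the system is affine and there is nothing more to prove. Otherwise take a spanner $X_1,\dots,X_t$ of $\mathcal E$, where $t\le k^2$. Each linear optimization over $\mathcal E$ costs $O(k^2n)$.

Since $I+c_0\mathcal E\subseteq Z$, Lemma A.1 applies to $c_0\mathcal E$. With $\lambda=4k^3/c_0$, the linear equation

$$Q=I+\lambda^{-2}\sum_jX_jQX_j^\top$$

has a unique symmetric solution, and its Neumann series shows that $Q$ is positive definite.

Factor $Q=T\Theta T^\top$ with $\Theta$ diagonal, and put $Y_j=T^{-1}X_jT$. Then $Y_j\Theta Y_j^\top\preceq\lambda^2\Theta$, so $\Theta^{-1/2}Y_j\Theta^{1/2}$ has entries at most $\lambda$ in absolute value. Taking absolute values entrywise, $\bar Y=\sum_j|Y_j|$ thus has spectral radius at most $k^3\lambda$. The vector $x=(I-\bar Y/(2k^3\lambda))^{-1}\mathbf 1$ is positive and satisfies $\bar Yx\le2k^3\lambda x$. Conjugating the system by $T\operatorname{diag}(x)$ makes $\|E\|\le4k^3\lambda$ throughout $\mathcal E$.

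For (b), let $\ell_j$ be the coordinate functionals of the spanner, and set

$$\mu_s=\sum_j\max_{d\in D_s}\ell_j(\psi_sd^\top).$$

Then $\sum_s\mu_s=\sum_j\max_{\mathcal E}\ell_j\le2k^2$, and $\psi_sD_s^\top\subseteq\mu_s\mathcal E$. A state with $\mu_s=0$ contributes a constant, which we merge into $b$. At every other state, multiply $v_s$ by $\|\psi_s\|/\mu_s$ and replace $\psi_s$ by $\psi_s/\|\psi_s\|$. This gives the stated form and (b), without changing $\mathcal E$ or affecting (a).

For (d), let $J\in Z_\rho$. Then $J+\rho c_0\mathcal E\subseteq Z$, so Lemma A.1 applies to $\rho c_0J^{-1}\mathcal E$. Now $J-I\in\mathcal E$ and $J^{-1}=I-J^{-1}(J-I)$. So each eigenvalue of $J^{-1}$ has modulus at most $1+4k^2/(\rho c_0)$. By Cramer's rule,

$$\|J^{-1}\|\le k!\,\|J\|^{k-1}\big(1+4k^2/(\rho c_0)\big)^k\le\big(k^{O(1)}/\rho\big)^k.$$

A large enough $\Lambda=k^{O(1)}$ satisfies all four claims. ∎

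**Proof of Lemma 8.2.** Call a cell heavy if its weight is at least $\omega$. Take a spanner of the matrices $\psi_sd_{si}^\top$ with $s$ in a heavy cell. For each member of the spanner, choose a group from its cell. If some state there has weight at least $\omega$, take that state alone. Otherwise add states until the weight lies in $[\omega,2\omega]$.

Let $\ell$ be a linear functional on matrices with $\max_{\mathcal E}\ell=1$, that is,

$$\sum_s\mu_s\max_{d\in D_s}\ell(\psi_sd^\top)=1.$$

By (b), each inner maximum is at most 1, so the light cells contribute at most $1/2$. Some state in a heavy cell therefore has inner maximum at least $1/(2\Lambda)$. By (a), it has $|\ell(\psi_sd_{si}^\top)|\ge1/(2\Lambda^2)$ for some $i$. Since $\Lambda\ge2k^2$, some member of the spanner has $|\ell|\ge1/(2\Lambda^3)$.

By narrowness, every state in that member's group has inner maximum at least $1/(4\Lambda^3)$. By (a), deleting the group lowers $\max_{Z-I}\ell$ by at least $\rho=\omega/(4\Lambda^4)$. This maximum was at most 1, so it falls to at most $1-\rho$ times its original value.

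Functionals that vanish on $\mathcal E$ vanish on all the sets involved. Comparing support functions shows that the remaining Jacobian set lies in $Z_\rho$. ∎

**Proof of Lemma 8.3.** Take a spanner $\chi_1\zeta_1^\top,\dots,\chi_t\zeta_t^\top$ of all the matrices $\psi_sd_{si}^\top$, where $t\le k^2$. Define

$$H(y,\xi)=\sum_j|\chi_j^\top\xi|\,|\zeta_j^\top y|,\qquad h(y,\xi)=\max_{E\in\mathcal E}\xi^\top Ey.$$

Properties (a)–(c) give

$$p_s(y)|\psi_s^\top\xi|\le2\Lambda H(y,\xi),\qquad H(y,\xi)\le k^2h(y,\xi),\qquad p_s(y)\le\Lambda\|y\|.\tag{5}$$

The hyperplanes $\chi_j^\top\xi=0$ and the coordinate hyperplanes divide $\mathbb R^k$ into pointed cones. On each cone, both $H(y,\cdot)$ and $\|\cdot\|_1$ are linear. Call the generators of the extreme rays, scaled so that $\|\xi\|_1=1$, *test vectors*. There are $k^{O(k)}$ of them.

Put $\theta=\sigma(\rho/2)/(2\Lambda^2)$. Cut $[-1,1]$ at 0 and at the points $\pm\theta(1+\epsilon)^i$, for $i\ge0$. An interval containing $x$ then has length at most $\theta+\epsilon|x|$. Place two states in the same cell if, for every test vector $\xi$, their values $\psi_s^\top\xi$ fall in the same interval.

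These cells are determined by an arrangement of $k^{O(k)}\epsilon^{-1}\log(1/\rho)$ hyperplanes in $\mathbb R^k$. So there are at most $k^{O(k^2)}(\epsilon^{-1}\log(1/\rho))^k$ of them.

To make the cells narrow, write each $\psi_sd_{si}^\top$ in a spanner of $\mathcal E$, and refine by cutting every coordinate into intervals of length $1/(4k^2\Lambda^3)$. This multiplies the count by $k^{O(k^3)}$. Binary search and sorting find the nonempty cells within the stated cost.

Now let $\Gamma$ be a group of undeleted states as in the lemma, with weight $\mu\le\rho/(\Lambda^4\epsilon)\le1$. Fix $s_0\in\Gamma$. Take a spanner $u_1,\dots,u_{k'}$ of the differences $\psi_s-\psi_{s_0}$ for $s\in\Gamma$, and write $\psi_s=\psi_{s_0}+\sum_ic_{si}u_i$. Subtract from the system, in order,

$$\psi_{s_0}\sum_{s\in\Gamma}\mu_sv_s,\qquad u_1\sum_{s\in\Gamma}\mu_sc_{s1}v_s,\qquad\dots,\qquad u_{k'}\sum_{s\in\Gamma}\mu_sc_{sk'}v_s.$$

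These steps have the form (4), and together they delete $\Gamma$. We must show that the system is regular after each of them.

After any of these steps, state $s\in\Gamma$ has the vector $\mu_s\psi_s'$, where $\psi_s'$ is a combination of the $u_i$ with coefficients in $[-2,2]$. For a test vector $\xi$, the choice of cells gives $|\psi_s'^\top\xi|\le2k(\epsilon|\psi_s^\top\xi|+\theta)$. By (5),

$$\sum_{s\in\Gamma}\mu_sp_s(y)|\psi_s'^\top\xi|\le2k\mu\big(2\Lambda\epsilon H(y,\xi)+\Lambda\theta\|y\|\,\|\xi\|_1\big).\tag{6}$$

The left side is sublinear in $\xi$, and the right side is linear on each cone. So (6) extends from the test vectors to all $\xi$. Since $8k^3\le\Lambda^2$ and $2k\le\Lambda$, its right side is at most

$$\frac\rho{2\Lambda}\,h(y,\xi)+\frac{\sigma(\rho/2)}2\,\|y\|\,\|\xi\|_1.$$

As a function of $\xi$, this is the support function of $\frac\rho{2\Lambda}\mathcal Ey$ plus a cube of radius $\sigma(\rho/2)\|y\|/2$.

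Let $J$ be a Jacobian of the intermediate system. The identity and the states outside $\Gamma$ together contribute a member of $Z_\rho$. By (a), $Z_\rho+\frac\rho{2\Lambda}\mathcal E\subseteq Z_{\rho/2}$. So for every $y$ there is a $J'\in Z_{\rho/2}$ with

$$\|Jy-J'y\|\le\sigma(\rho/2)\|y\|/2.$$

By (d), $Jy\ne0$ whenever $y\ne0$. The Jacobian set of the intermediate system is thus convex, contains $I$, and has no singular member. Its determinants are therefore all positive. ∎
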